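# Temporal Decomposition of Convex Risk Functionals with a Martingale State

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition theorem of Pflug and Pichler recomposes a version independent, coherent risk functional from conditional functionals, which are indexed by the conditional density of a dual variable. The theorem is correct for the Average Value-at-Risk, but an example with four scenarios shows that it fails in general.

We replace it by a necessary and sufficient condition, which requires neither version independence nor positive homogeneity. The state handed on to the next stage may consist of the conditional density and finitely many further conditional moments of the dual variable, and every dual variable has to be accounted for by its own state. On an atomless probability space, a convex risk functional with the Fatou property has such a decomposition at every sigma algebra if and only if its penalty is an integral functional on each level set of these moments.

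If the state is the density alone, these functionals are exactly the optimized certainty equivalents with a random loss function. Among version independent, coherent functionals, only mixtures of the expectation and one Average Value-at-Risk remain. Every version independent functional becomes decomposable if the state is the entire conditional law of the dual variable.

**Keywords:** Risk Measures, Time Consistency, Dual Representation, Integral Representation
**Classification:** 90C15, 91B05, 49J45

## 1 Introduction

A risk functional chosen at the start of a planning period usually cannot be applied unchanged after some uncertainty has been resolved. Something about the past has to be handed on to the next stage. Pflug and Pichler [18, Theorem 21] propose that one number suffices, namely the conditional density $Z$ of a dual variable. Their decomposition theorem asserts that

$$\mathcal R(Y)=\sup_Z \mathbb E\big[Z\cdot\mathcal R_Z(Y|\mathcal F_t)\big] \tag{1}$$

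for every version independent, coherent risk functional $\mathcal R$, where $\mathcal R_Z$ is an extended conditional risk functional. For the Average Value-at-Risk this amounts to a random update of the risk level.

Is one number always enough? It is not: in Example 3 below the two sides of (1) are $3/4$ and $1$. So which risk functionals can be decomposed? And which become decomposable if a few more numbers are handed on?

This paper answers both questions for convex risk functionals with the Fatou property on an atomless probability space. The state is $\mathbb E(\psi(W)|\mathcal F_t)$, where $W$ is a dual variable and $\psi$ is any given statistic with finitely many components, the first being $W$ itself. As in (1), each dual variable must be accounted for in the term that belongs to its state.

The main result (Theorem 11) says that such a decomposition exists at every sigma algebra precisely when the penalty has the form $\mathbb E\,\phi_s(W)$ on each level set $\mathbb E\,\psi(W)=s$. It is enough to test the sigma algebras generated by single events of one fixed probability. No smoothness is assumed, and the penalty may take the value $+\infty$.

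### Relation to Other Work and Outline

The decomposition of the Average Value-at-Risk [18, Lemma 22] is not affected by our counterexample. It can be applied separately at each level of a Kusuoka mixture, as in [18, Remark 23] and in Moghimi and Ku [17], but then one density per level is handed on.

Backhoff Veraguas and Tangpi [2, Proposition 2.11] decompose the optimized certainty equivalents of Ben-Tal and Teboulle [3], with the density as state. Hau et al. [11, Section 4] refute a proposed decomposition of the Entropic Value-at-Risk and prove a correct one with a second variable. These results give sufficient conditions for particular version independent families. Our emphasis is on the converse.

The closest converse results assume version independence. Kupper and Schachermayer [15] characterize strict time consistency. Blier-Wong, Lauzier and Van Oosten [4] characterize optimized certainty equivalents by an axiom on transfers contingent on a fair coin, which is closely related to a decomposition at one event of probability $1/2$. Following Embrechts et al. [8], they identify the coherent members as mixtures of the expectation and one Average Value-at-Risk. Hu and Wang [14] characterize Jensen gaps by a binary decomposition principle. Under version independence one can work with mixtures of distributions. This tool is not available here, and neither [4] nor [14] treats a state with several components.

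Our criterion for a single sigma algebra adapts the pasting conditions of Delbaen [7] and Föllmer and Penner [9]. In finite dimensions, the derivation of separable objectives from locality or consistency goes back to Young [20] and Csiszár [6]. Local functionals *without* constraints have integral representations by Hiai [12] and by Buttazzo and Dal Maso [5]. In our setting two dual variables may be pasted only if $d$ moments are preserved, and the main work consists in removing this restriction (Lemma 12).

**Outline of the paper.** Section 2 fixes the notation. Section 3 contains the counterexample, the definition of a decomposition and the criterion for a single sigma algebra. Section 4 studies feasible dual variables, and Section 5 proves the decomposition theorem. Section 6 treats rankings and version independent functionals. The Appendix shows how large the error in (1) can be.

## 2 Convex Risk Functionals and Their Dual Variables

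Let $(\Omega,\mathcal F,P)$ be a probability space. A *density* is a random variable $W\ge0$ with $\mathbb EW=1$. For an event $B$ we write

$$[X,X']_B:=X\mathbb 1_B+X'\mathbb 1_{B^c}$$

for the *pasting* of $X$ and $X'$.

**Definition 1.** A *risk functional* is a monotone, convex and translation equivariant map $\mathcal R\colon L^\infty\to\mathbb R$ with the Fatou property. The last requirement is equivalent to

$$\mathcal R(Y)=\sup_{W\in L^1}\big\{\mathbb E(YW)-\mathcal R^*(W)\big\},\qquad \mathcal R^*(W):=\sup_{Y\in L^\infty}\big\{\mathbb E(YW)-\mathcal R(Y)\big\}. \tag{2}$$

We call $\mathcal R^*$ the *penalty*. The elements of $\mathcal Z:=\{\mathcal R^*<\infty\}$ are the *feasible* dual variables.

The following facts are standard [10, Chapter 4]. The penalty is lower semicontinuous on $L^1$ and bounded below by $-\mathcal R(0)$, and feasible variables are densities. The functional is coherent if and only if $\mathcal R^*=0$ on $\mathcal Z$. For $\mathsf{AV@R}_\alpha$, the set $\mathcal Z$ consists of the densities with $(1-\alpha)W\le1$.

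The functional is *version independent* if $\mathcal R(Y)$ depends only on the law of $Y$. If $P$ is atomless, the Fatou property is then automatic [19], and $\mathcal R^*$ is version independent as well.

If a family of integrable variables is closed under pairwise maxima, its essential supremum is the limit of an increasing sequence from the family [10, Appendix A]. It therefore commutes with conditional expectations.

### Neutral Random Variables

**Lemma 2.** *Let $P$ be atomless and let $X$ be an integrable random vector. There is a uniform variable $U$ on $[0,1)$ such that $\mathbb E(X\mathbb 1_{\{U\in T\}})=|T|\,\mathbb EX$ for all Borel sets $T\subset[0,1)$.*

*Proof.* By Lyapunov's theorem [16], an atomless $\mathbb R^m$-valued measure has convex range. Every event thus splits into two parts with equal probability and equal integral of $X$. Repeated splitting defines the binary digits of $U$. The identity holds for dyadic intervals, and hence for Borel sets. □

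We call $U$ *neutral* for $X$. One variable can be chosen neutral for finitely many vectors at once.

## 3 Extended Conditional Risk Functionals

In this section $P$ may have atoms, and $\mathcal F_t\subset\mathcal F$ is a sigma algebra.

### 3.1 Definition of a Decomposition

Let $\mathcal R$ be coherent and let $Z=\mathbb E(W|\mathcal F_t)$ for some $W\in\mathcal Z$. The conditional functional in (1) is [18, Definition 16]

$$\mathcal R_Z(Y|\mathcal F_t)=\operatorname{ess\,sup}\big\{\mathbb E(YZ'|\mathcal F_t)\colon Z'\ge0,\ \mathbb E(Z'|\mathcal F_t)=1,\ ZZ'\in\mathcal Z\big\}. \tag{3}$$

The supremum in (1) runs over all such $Z$. In the setting of [18], these are the feasible, $\mathcal F_t$-measurable variables.

**Example 3.** Divide $\Omega$ into four events of probability $1/4$, and write variables that are constant on these events as vectors. Let $\mathcal F_t$ be generated by the union of the first two events, and let

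$$\mathcal R=\tfrac34\mathsf{AV@R}_{1/4}+\tfrac14\mathsf{AV@R}_{3/4},\qquad Y=(0,1,0,1).$$

Then $\mathcal R(Y)=\frac34\cdot\frac23+\frac14\cdot1=\frac34$.

The spectral density of $\mathcal R$ is $(0,1,1,2)$. Its rearrangements $(0,2,1,1)$ and $(1,1,0,2)$ are feasible, and both have conditional expectation $1$. The first gives $\mathbb E(YZ'|\mathcal F_t)=1$ on the first atom of $\mathcal F_t$, and the second gives the same on the other atom. Hence $\mathcal R_1(Y|\mathcal F_t)=1$, and the right side of (1) equals $1$.

The reason is that the essential supremum in (3) may select different dual variables on different atoms. Their pasting $(0,2,0,2)$ is not feasible. The proof in [18] works with one fixed $Z'$ and does not cover this case.

We now allow other conditional functionals and a richer state. The argument $\omega$ is suppressed in expressions such as $\psi(W)=\psi(\omega,W(\omega))$.

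**Definition 4** (Statistic and state)**.** A *statistic* is a measurable map $\psi\colon\Omega\times[0,\infty)\to\mathbb R^d$, $1\le d\le\infty$, such that $\psi_1(\omega,w)=w$ and every component of $\psi(W)$ is integrable for $W\in\mathcal Z$. It is *scalar* if $d=1$.

The *level* of $W\in\mathcal Z$ is $s=\mathbb E\,\psi(W)$, and its *state* is $S=\mathbb E(\psi(W)|\mathcal F_t)$. The first component of $S$ is denoted by $Z$. We write $\mathcal S_t$ for the set of states and $\mathcal Z_t(S)$ for the set of feasible variables with state $S$.

Along a filtration the states of $W$ form a martingale.

A *conditional risk functional* is a monotone map $\rho\colon L^\infty\to L^\infty(\mathcal F_t)$ with $\rho(0)=0$ and $\rho(Y+C)=\rho(Y)+C$ for $C\in L^\infty(\mathcal F_t)$. Such a map is local: if $Y=Y'$ on $B\in\mathcal F_t$, then $|Y-Y'|\le\|Y-Y'\|_\infty\mathbb 1_{B^c}$, so $\rho(Y)=\rho(Y')$ on $B$.

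**Definition 5** (Decomposition)**.** The functional $\mathcal R$ is *$\psi$-decomposable at $\mathcal F_t$* if there are conditional risk functionals $\mathcal R_S(\cdot|\mathcal F_t)$ and real numbers $\gamma(S)$, $S\in\mathcal S_t$, such that

$$\mathbb E(YW)-\mathcal R^*(W)\ \le\ J(Y,S):=\mathbb E\big[Z\cdot\mathcal R_S(Y|\mathcal F_t)\big]-\gamma(S)\ \le\ \mathcal R(Y) \tag{4}$$

for all $Y\in L^\infty$, $S\in\mathcal S_t$ and $W\in\mathcal Z_t(S)$.

By (2), a decomposition satisfies

$$\mathcal R(Y)=\sup_S\Big\{\mathbb E\big[Z\cdot\mathcal R_S(Y|\mathcal F_t)\big]-\gamma(S)\Big\}. \tag{5}$$

*Remark* 6. The left inequality in (4) says that each dual variable is accounted for by its own state. For the scalar statistic it is automatic in two cases.

(i) It holds for the functionals (3) with $\gamma=0$, because $Z\cdot\mathcal R_Z(Y|\mathcal F_t)$ is the essential supremum of $\mathbb E(YW|\mathcal F_t)$ over $W\in\mathcal Z_t(Z)$.

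(ii) Suppose that (5) holds for some family of conditional risk functionals, and that each $J(Y,\cdot)$, set to $-\infty$ where undefined, is concave and upper semicontinuous on $L^1(\mathcal F_t)$. Then $\mathcal R(Y+C)=\sup_Z\{J(Y,Z)+\mathbb E(CZ)\}$ for $C\in L^\infty(\mathcal F_t)$. For $W\in\mathcal Z_t(Z)$, the Fenchel–Moreau theorem gives
$$J(Y,Z)=\inf_C\{\mathcal R(Y+C)-\mathbb E(CZ)\}\ge\mathbb E(YW)-\mathcal R^*(W).$$

Some such requirement is needed, since a state could otherwise serve as a code for a whole dual variable. Indeed, if $\mathcal R$ is coherent and $(W_n)$ is dense in $\mathcal Z$ with distinct conditional densities $Z_n>0$, then the linear functionals $\mathbb E(YW_n|\mathcal F_t)/Z_n$ trivially satisfy (5).

### 3.2 The Exchange Property

We say that $\mathcal R$ has the *exchange property at $\mathcal F_t$* if

$$\mathcal R^*\big([W,W']_B\big)+\mathcal R^*\big([W',W]_B\big)=\mathcal R^*(W)+\mathcal R^*(W') \tag{6}$$

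for all $B\in\mathcal F_t$ and all $W,W'\in\mathcal Z$ with the same state. In particular, both pastings are then feasible.

**Theorem 7** (Criterion for one sigma algebra)**.** *A risk functional is $\psi$-decomposable at $\mathcal F_t$ if and only if it has the exchange property at $\mathcal F_t$. For coherent $\mathcal R$ and scalar $\psi$, this is equivalent to the validity of (1) for all $Y$.*

*Proof.* Assume (4). Let $W,W'\in\mathcal Z_t(S)$, $B\in\mathcal F_t$ and $X,X'\in L^\infty$. Put $Y=[X,X']_B$ and $Y'=[X',X]_B$. By locality, $J(Y,S)+J(Y',S)=J(X,S)+J(X',S)$. Hence

$$\begin{aligned}\mathbb E\big(X[W,W']_B\big)+\mathbb E\big(X'[W',W]_B\big)&=\mathbb E(YW)+\mathbb E(Y'W')\\&\le\mathcal R^*(W)+\mathcal R^*(W')+\mathcal R(X)+\mathcal R(X').\end{aligned}$$

Optimizing over $X$ and $X'$ gives "$\le$" in (6). The two pastings therefore lie in $\mathcal Z_t(S)$, and exchanging them once more gives "$\ge$".

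Conversely, assume (6). Fix $S$ and $W_*\in\mathcal Z_t(S)$. For $W\in\mathcal Z_t(S)$ put

$$m_W(B):=\mathcal R^*([W,W_*]_B)-\mathcal R^*(W_*)\qquad(B\in\mathcal F_t).$$

For disjoint $B$ and $B'$, exchanging $[W,W_*]_{B\cup B'}$ and $W_*$ on $B$ shows that $m_W$ is finitely additive. If $P(B_n)\to0$, lower semicontinuity yields $\liminf m_W(B_n)\ge0$ and $\liminf m_W(B_n^c)\ge m_W(\Omega)$, so $m_W(B_n)\to0$. Thus $m_W$ is a signed measure with a Radon–Nikodym derivative $a_t(W)\in L^1(\mathcal F_t)$. By construction, $a_t([W,W']_B)=[a_t(W),a_t(W')]_B$ for $B\in\mathcal F_t$.

The family in

$$V(Y):=\operatorname*{ess\,sup}_{W\in\mathcal Z_t(S)}\big\{\mathbb E(YW|\mathcal F_t)-a_t(W)\big\}$$

is therefore closed under maxima, and

$$\mathbb EV(Y)-\mathcal R^*(W_*)=\sup_{W\in\mathcal Z_t(S)}\big\{\mathbb E(YW)-\mathcal R^*(W)\big\}. \tag{7}$$

Hence $V(Y)$ is integrable. Further, $V$ is monotone and $V(Y+C)=V(Y)+CZ$ for $C\in L^\infty(\mathcal F_t)$, so $|V(Y)-V(0)|\le\|Y\|_\infty Z$.

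Define $\mathcal R_S(Y|\mathcal F_t)$ as $(V(Y)-V(0))/Z$ on $\{Z>0\}$ and as $\mathbb E(Y|\mathcal F_t)$ on $\{Z=0\}$. Put $\gamma(S):=\mathcal R^*(W_*)-\mathbb EV(0)$. Then $J(Y,S)$ equals (7), which proves (4).

Finally, let $\mathcal R$ be coherent and $\psi$ scalar. Then $a_t=0$ and $\gamma=0$, and the construction gives (3) on $\{Z>0\}$. So (6) implies (1). The converse follows from Remark 6 (i). □

The next result provides the sufficient condition. We call the penalty *integral on levels* if for every level $s$ there is a measurable $\phi_s\colon\Omega\times[0,\infty)\to(-\infty,\infty]$ such that

$$\mathcal R^*(W)=\mathbb E\,\phi_s(W)\quad\text{for every density } W \text{ with }\mathbb E\,\psi(W)=s. \tag{8}$$

Here the negative part of $\phi_s(W)$ is required to be integrable. Note that (8) also concerns infeasible densities.

**Proposition 8** (Nested decomposition)**.** *Let the penalty be integral on levels, with $d\le\infty$. For $S\in\mathcal S_t$ and $s=\mathbb ES$ put*

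$$V_t(Y,S):=\operatorname*{ess\,sup}_{W\in\mathcal Z_t(S)}\mathbb E\big(YW-\phi_s(W)\,\big|\,\mathcal F_t\big).$$

*Then $\mathcal R$ is $\psi$-decomposable at every $\mathcal F_t$, with*

$$Z\cdot\mathcal R_S(Y|\mathcal F_t)=V_t(Y,S)-V_t(0,S),\qquad\gamma(S)=-\mathbb EV_t(0,S). \tag{9}$$

*For $\mathcal F_t\subset\mathcal F_\tau$ it holds that*

$$V_t(Y,S)=\operatorname{ess\,sup}\big\{\mathbb E\big(V_\tau(Y,S')\,\big|\,\mathcal F_t\big)\colon S'\in\mathcal S_\tau,\ \mathbb E(S'|\mathcal F_t)=S\big\}. \tag{10}$$

*Proof.* The exchange in (6) preserves the level and the pointwise sum $\phi_s(W)+\phi_s(W')$. So (6) holds. In the preceding proof $a_t(W)=\mathbb E(\phi_s(W)-\phi_s(W_*)|\mathcal F_t)$, which gives (9).

The family defining $V_\tau(Y,S')$ is closed under maxima. Therefore

$$\mathbb E\big(V_\tau(Y,S')\big|\mathcal F_t\big)=\operatorname*{ess\,sup}_{W\in\mathcal Z_\tau(S')}\mathbb E\big(YW-\phi_s(W)\big|\mathcal F_t\big).$$

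The union of the sets $\mathcal Z_\tau(S')$ with $\mathbb E(S'|\mathcal F_t)=S$ is $\mathcal Z_t(S)$, and (10) follows. □

## 4 Feasible Dual Variables

In Sections 4 and 5, $P$ is atomless and $d<\infty$.

Let $W,W'\in\mathcal Z$ have the same level, and put $H:=\psi(W)-\psi(W')$. An event $A$ is *balanced* for this pair if $\mathbb E(H\mathbb 1_A)=0$. The exchange property at $\sigma(A)$ says that (6) holds with $B=A$ for every pair for which $A$ is balanced.

**Lemma 9.** *Let $0<p<1$. If the exchange property holds at $\sigma(A)$ whenever $P(A)=p$, then it holds at $\sigma(A)$ for every event $A$.*

*Proof.* Let $A$ be balanced for $W$ and $W'$. An exchange on a set replaces $H$ by $-H$ on this set. By Lemma 2, every balanced event can be cut into balanced pieces of prescribed probabilities. Exchanging the pieces one after another, we may assume that $P(A)\le2\min\{p,1-p\}$.

Cut $A$ into balanced pieces $A'$ and $A''$ of equal probability. Choose a balanced $C\subset A^c$ with $P(C)=p-P(A)/2$. Exchange first on $A'\cup C$ and then on $A''\cup C$. Both events have probability $p$, and each is balanced for the pair to which it is applied. The net effect is the exchange on $A$. □

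### Patches

Assume now that the exchange property holds at $\sigma(A)$ for every event $A$. Fix a level $s$ and a variable $W_0\in\mathcal Z$ of this level. Let $\mathcal K_0$ consist of the differences $W-W_0$, where $W\in\mathcal Z$ has level $s$.

A *patch* is a finite sum $k=\sum_jk_j\mathbb 1_{B_j}$ with $k_j\in\mathcal K_0$ and disjoint events $B_j$. The set $\mathcal K$ of patches is closed under pasting and under *restriction* $k\mapsto k\mathbb 1_B$. Two patches are *disjoint* if their product vanishes. Put

$$\Delta(k):=\psi(W_0+k)-\psi(W_0),\qquad\mu(k):=\mathbb E\,\Delta(k),$$

and call $k$ *balanced* if $\mu(k)=0$. Note that $\Delta(k\mathbb 1_B)=\Delta(k)\mathbb 1_B$.

For $k\in\mathcal K_0$ let $f(k):=\mathcal R^*(W_0+k)-\mathcal R^*(W_0)$. The exchange property states that, for $k,k'\in\mathcal K_0$ with $\mu(k\mathbb 1_B)=\mu(k'\mathbb 1_B)$, both pastings lie in $\mathcal K_0$ and

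$$f([k,k']_B)+f([k',k]_B)=f(k)+f(k'). \tag{11}$$

**Lemma 10.** *The following hold true:*

*(i) $\mathcal K_0$ is the set of all balanced patches, and $f$ is additive on disjoint balanced patches.*

*(ii) For balanced $k$, the map $B\mapsto f(k\mathbb 1_B)$ is bounded on the events with $\mu(k\mathbb 1_B)=0$. It is continuous there for the distance $P(B\triangle B')$.*

*(iii) The set $\mu(\mathcal K)$ is a convex neighborhood of $0$ in its linear span $\mathcal L$.*

*Proof.* (i) By (11) with $k'=0$, balanced restrictions of elements of $\mathcal K_0$ belong to $\mathcal K_0$. By (11) with $B=\{k\ne0\}$, the sum of disjoint $k,k'\in\mathcal K_0$ belongs to $\mathcal K_0$, and $f(k+k')=f(k)+f(k')$.

Now let $k=\sum_{j=1}^nk_j\mathbb 1_{B_j}$ be balanced. Take $U$ neutral for all $\Delta(k_j)\mathbb 1_{B_j}$ and $\Delta(k_j)\mathbb 1_{B_j^c}$. Let $C_0,\dots,C_n$ be the events on which $U$ lies in the successive intervals of length $1/(n+1)$. The patches

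$$k_j\mathbb 1_{B_j\cap C_0}+k_j\mathbb 1_{B_j^c\cap C_j}\qquad(j=1,\dots,n)$$

are balanced restrictions of the $k_j$, and they are pairwise disjoint. So their sum lies in $\mathcal K_0$. Its restriction to $C_0$ is $k\mathbb 1_{C_0}$, which is balanced and hence lies in $\mathcal K_0$. By symmetry, every $k\mathbb 1_{C_l}$ lies in $\mathcal K_0$, and so does their sum $k$.

(ii) The two terms in $f(k\mathbb 1_B)+f(k\mathbb 1_{B^c})=f(k)$ are bounded below and lower semicontinuous in $B$. As their sum is constant, both are bounded and continuous.

(iii) If $U$ is neutral for $\Delta(k)$ and $\Delta(k')$, then $\mu([k,k']_{\{U<\lambda\}})=\lambda\mu(k)+(1-\lambda)\mu(k')$. This proves convexity. The space $\mathcal L$ is spanned by the vectors $\mu(k\mathbb 1_B)$ with $k\in\mathcal K_0$, and their negatives $\mu(k\mathbb 1_{B^c})$ also belong to $\mu(\mathcal K)$. □

## 5 The Decomposition Theorem

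The condition of Proposition 8 turns out to be necessary.

**Theorem 11** (Decomposition Theorem)**.** *Let $P$ be atomless, let $\mathcal R$ be a risk functional in the sense of Definition 1, and let $\psi$ be a statistic with $d<\infty$. The following are equivalent:*

*(i) For some $p\in(0,1)$, $\mathcal R$ is $\psi$-decomposable at $\sigma(A)$ for every event $A$ with $P(A)=p$.*

*(ii) $\mathcal R$ is $\psi$-decomposable at every sub-sigma-algebra of $\mathcal F$.*

*(iii) The penalty is integral on levels, that is, (8) holds.*

*In this case the conditional functionals (9) obey the nested decomposition (10). Moreover, the integrands can be chosen such that*

$$\mathcal R(Y)=\sup_s\ \min_{c\in\mathbb R^d}\big\{c\cdot s+\mathbb E\,\ell_s(Y,c)\big\},\qquad\ell_s(y,c):=\sup_{w\ge0}\big\{yw-c\cdot\psi(w)-\phi_s(w)\big\}, \tag{12}$$

*where $s$ runs over the levels of feasible variables.*

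The proof rests on the following lemma, which distributes the penalty over $\Omega$. We keep the assumptions and notation of Lemma 10 and put $\mathcal E:=W_0+\mathcal K$.

**Lemma 12** (Localization of the penalty)**.** *There is a map $a\colon\mathcal E\to L^1$ such that $a(W)=a(W')$ almost surely on $\{W=W'\}$, and $\mathcal R^*(W)=\mathbb E\,a(W)$ whenever $W\in\mathcal E$ and $\mathbb E\,\psi(W)=s$.*

The function $f$ prices balanced patches only. To price an unbalanced patch, we compensate it from a fixed reserve in another part of $\Omega$. We then average over the position in the reserve, which makes the price additive.

*Proof of Lemma 12.* **Step 1: the reserves.** Let $r=\dim\mathcal L$. By Lemma 10 (iii) there are patches $\kappa_0,\dots,\kappa_r$ such that the vectors $v_i:=\mu(\kappa_i)$ span $\mathcal L$ and sum to zero. The kernel of $v(x):=\sum_ix_iv_i$ on $\mathbb R^{r+1}$ is spanned by $e=(1,\dots,1)$.

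Let $U$ be neutral for all $\Delta(\kappa_i)$. Cut the $j$th quarter of $[0,1)$ into intervals $I_0^j,\dots,I_r^j$ of length $\varepsilon=1/(4r+4)$, and identify each of them with the circle $\mathbb R/\varepsilon\mathbb Z$.

For $x\in[0,\varepsilon]^{r+1}$ and $\theta\in\mathbb T:=(\mathbb R/\varepsilon\mathbb Z)^{r+1}$, let $\kappa^j(x,\theta)$ be the following patch. It equals $\kappa_i$ where $U$ lies in the arc $[\theta_i,\theta_i+x_i)$ of $I_i^j$, for $i=0,\dots,r$, and it vanishes elsewhere. Then $\mu(\kappa^j(x,\theta))=v(x)$. If $x+x'\le\varepsilon e$, we have

$$\kappa^j(x+x',\theta)=\kappa^j(x,\theta)+\kappa^j(x',\theta+x) \tag{13}$$

with disjoint summands.

Adding multiples of $e$, we find $\delta>0$ such that each $y\in\mathcal L$ with $|y|\le2\delta$ equals $v(x)$ for some $x\ge0$ with $\max_ix_i\le\varepsilon|y|/(2\delta)$.

Put $\Omega_1:=\{U<1/2\}$ and $\Omega_2:=\Omega_1^c$. For $j=1,2$ let $\mathcal K_j$ be the set of patches that vanish outside $\Omega_j$ and satisfy $|\mu(k)|\le2\delta$. We construct a real function $F$ on $\mathcal K_1\cup\mathcal K_2$ with three properties:

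(a) $F(k+k')=F(k)+F(k')$ for disjoint $k,k'\in\mathcal K_j$ with $|\mu(k)|,|\mu(k')|\le\delta$;

(b) $F(k\mathbb 1_{B_n})\to0$ if $k\in\mathcal K_j$ and $P(B_n)\to0$;

(c) $f(k'+k)=F(k')+F(k)$ if $k'\in\mathcal K_1$, $k\in\mathcal K_2$ and $k'+k$ is balanced.

In (b), the patch $k\mathbb 1_{B_n}$ belongs to $\mathcal K_j$ for large $n$.

**Step 2: the first half.** For a patch $k$ vanishing outside $\Omega_1$ and $x\in[0,\varepsilon]^{r+1}$ with $v(x)=-\mu(k)$, put

$$G(k,x):=\int_{\mathbb T}f\big(k+\kappa^3(x,\theta)\big)\,\mathrm d\theta,$$

where $\mathrm d\theta$ is the uniform probability measure. The arguments of $f$ are balanced restrictions of the balanced patch

$$k^*:=k+\kappa^3(\varepsilon e,0)+\kappa^4(x,0).$$

By Lemma 10 (ii) the integrand is bounded and continuous. Lemma 10 (i), identity (13) and the shift invariance of $\mathrm d\theta$ give

$$G(k+k',x+x')=G(k,x)+G(k',x') \tag{14}$$

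for disjoint $k,k'$ and admissible $x,x'$ with $x+x'\le\varepsilon e$.

In particular, $u\mapsto G(0,ue)$ is additive and bounded on $[0,\varepsilon]$, so it equals $\beta u$ for a constant $\beta$. Two admissible choices of $x$ for the same $k$ differ by a multiple of $e$. Hence, by (14),

$$F(k):=G(k,x)-\beta x_0\qquad(k\in\mathcal K_1)$$

does not depend on $x$.

Property (a) follows from (14) with $x,x'\le\varepsilon e/2$. For (b), choose $x^n\to0$ with $v(x^n)=-\mu(k\mathbb 1_{B_n})$. The patches $k\mathbb 1_{B_n}+\kappa^3(x^n,\theta)$ are balanced restrictions of $k^*$ to events whose probability tends to zero, uniformly in $\theta$. Lemma 10 (ii) gives (b).

**Step 3: the second half.** For $k\in\mathcal K_2$ choose $k'\in\mathcal K_1$ with $\mu(k')=-\mu(k)$. One choice is $\kappa^1(x,0)$ with $v(x)=-\mu(k)$. Put

$$F(k):=f(k'+k)-F(k').$$

Let $k''$ be a second choice, and take $x'$ with $v(x')=\mu(k)$. Apply (11) with $B=\Omega_1$ to $k'+k$ and $k''+\kappa^3(x',\theta)$. This gives

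$$f(k'+k)-f\big(k'+\kappa^3(x',\theta)\big)=f(k''+k)-f\big(k''+\kappa^3(x',\theta)\big).$$

Integration over $\theta$ shows that $F(k)$ does not depend on the choice. Thus (c) holds.

For (a), compensate the two patches by the disjoint patches $\kappa^1(x,0)$ and $\kappa^1(x',x)$ with $x,x'\le\varepsilon e/2$. Then use Lemma 10 (i) and property (a) on $\mathcal K_1$.

For (b), compensate $k\mathbb 1_{B_n}$ by $k_n':=\kappa^1(x^n,0)$ with $x^n\to0$. Then $F(k_n')\to0$, by (b) applied to $\kappa^1(\varepsilon e,0)\in\mathcal K_1$. Further, $k_n'+k\mathbb 1_{B_n}$ is a balanced restriction of the balanced patch $\kappa^1(\varepsilon e,0)+\kappa^2(x,0)+k$, where $v(x)=-\mu(k)$. So $f(k_n'+k\mathbb 1_{B_n})\to0$ by Lemma 10 (ii).

**Step 4: derivatives.** Call a patch *small* if $\mathbb E|\Delta(k)|\le\delta$. For a small $k\in\mathcal K_j$, properties (a) and (b) show that $B\mapsto F(k\mathbb 1_B)$ is a signed measure, absolutely continuous with respect to $P$. Let $b(k)\in L^1$ be its Radon–Nikodym derivative. Since $F(k\mathbb 1_B)$ depends only on $k\mathbb 1_B$, the derivatives of two such patches agree where the patches agree, and $b(k)=0$ on $\{k=0\}$.

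Every patch is a finite sum of disjoint small restrictions, each vanishing outside $\Omega_1$ or outside $\Omega_2$. Define $b(k)$ as the sum of their derivatives. Passing to common refinements shows that $b$ is well defined on $\mathcal K$ and that $b(k)=b(k')$ on $\{k=k'\}$.

For small balanced $k$, property (c) gives $f(k)=\mathbb E\,b(k)$. By Lemma 2, applied to $\Delta(k)$ and $|\Delta(k)|$, every balanced patch is a finite sum of disjoint, small, balanced restrictions. So $f(k)=\mathbb E\,b(k)$ for all balanced $k$. The map $a(W_0+k):=\mathcal R^*(W_0)+b(k)$ has the asserted properties. □

### Proof of the decomposition theorem (Theorem 11)

*Proof.* Proposition 8 shows that (iii) implies (ii), (9) and (10). Clearly (ii) implies (i).

Assume (i). By Theorem 7 and Lemma 9, the exchange property holds at every $\sigma(A)$. Fix a level $s$, take $a$ from Lemma 12, and put $T(W):=(\psi(W),a(W))$. It remains to construct the integrand and the multiplier $c$. We use two classical devices: countable dense selections (cf. [13]) and convexity through Lyapunov's theorem (cf. [1]).

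**The integrand.** There is a sequence $W_0,W_1,\dots$ in $\mathcal E$ such that, for every $W\in\mathcal E$,

$$T(W)(\omega)\in\operatorname{cl}\{T(W_n)(\omega)\colon n\ge0\}\quad\text{almost surely.} \tag{15}$$

Indeed, for each set $O$ in a countable base of $\mathbb R^{d+1}$, countably many $W$ realize the essential supremum of the indicators of $\{T(W)\in O\}$. Collect all of these, and fix finite versions with $W_n\ge0$. Define

$$\phi_s(w):=\lim_{m\to\infty}\ \inf\big\{a(W_n)\colon n\ge 0,\ |\psi(W_n)-\psi(w)|<1/m\big\},$$

with $\inf\emptyset=+\infty$. This function is jointly measurable in $(\omega,w)$. By (15), $\phi_s(W)\le a(W)$ for $W\in\mathcal E$. As $\psi_1(w)=w$, the function $\ell_s$ in (12) satisfies

$$\ell_s(y,c)=\sup_n\big\{yW_n-c\cdot\psi(W_n)-a(W_n)\big\}. \tag{16}$$

The set $\mathcal E$ is closed under pasting, and $a$ is local. So (15), (16) and monotone convergence give

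$$\mathbb E\,\ell_s(Y,c)=\sup_{W\in\mathcal E}\mathbb E\big(YW-c\cdot\psi(W)-a(W)\big). \tag{17}$$

**The multiplier.** For $Y\in L^\infty$ and $z\in\mathcal L$ put

$$g(z):=\sup\big\{\mathbb E(YW-a(W))\colon W\in\mathcal E,\ \mathbb E\,\psi(W)=s+z\big\}.$$

Pasting along a neutral variable shows that $g$ is concave. By Lemma 10 (iii), $g>-\infty$ in a neighborhood of $0$. By Lemmas 10 (i) and 12,

$$g(0)=\mathcal R^{(s)}(Y):=\sup\big\{\mathbb E(YW)-\mathcal R^*(W)\colon W\in\mathcal Z,\ \mathbb E\,\psi(W)=s\big\}\le\mathcal R(Y).$$

Hence $g$ has a supergradient at $0$. By (17), $c\cdot s+\mathbb E\,\ell_s(Y,c)=\sup_z\{g(z)-c\cdot z\}$. This is at least $g(0)$ for every $c$, with equality at the supergradient. Thus

$$\mathcal R^{(s)}(Y)=\min_{c\in\mathbb R^d}\big\{c\cdot s+\mathbb E\,\ell_s(Y,c)\big\}. \tag{18}$$

The supremum over $s$ gives (12).

**The representation.** Let $c_0$ be optimal in (18) for $Y=0$. Then $\ell_s(0,c_0)$ is integrable, and $\phi_s(w)\ge-\ell_s(0,c_0)-c_0\cdot\psi(w)$. After a change on a null set, $\phi_s$ thus takes values in $(-\infty,\infty]$.

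Let $W$ be any density with $\mathbb E\,\psi(W)=s$. The lower bound shows that $\phi_s(W)$ has an integrable negative part. For every $Y$, with $c$ optimal in (18),

$$\mathbb E(YW)-\mathbb E\,\phi_s(W)\le c\cdot s+\mathbb E\,\ell_s(Y,c)\le\mathcal R(Y).$$

So $\mathcal R^*(W)\le\mathbb E\,\phi_s(W)$, which proves (8) for infeasible $W$. If $W$ is feasible, then $W\in\mathcal E$ and $\mathbb E\,\phi_s(W)\le\mathbb E\,a(W)=\mathcal R^*(W)$. This completes the proof. □

*Remark* 13. The feasible set of the Entropic Value-at-Risk is given by a bound on $\mathbb E(W\log W)$. So (8) holds with $\psi=(w,w\log w)$ and $\phi_s=0$, in line with [11, Theorem 4.2].

For an example that need not be version independent, let $\xi$ be a bounded random vector. Consider the densities between two given random bounds for which $\mathbb E(W\xi)$ lies in a given closed convex set. If there are any, their support function is decomposable with $\psi=(w,w\xi)$.

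For the scalar statistic there is only one level, and the theorem takes a more explicit form.

**Corollary 14** (The density as the only state)**.** *Let $P$ be atomless and $\psi$ scalar.*

*(i) A risk functional is decomposable at every sigma algebra if and only if*

$$\mathcal R(Y)=\inf_{c\in\mathbb R}\big\{c+\mathbb E\,\ell(Y-c)\big\} \tag{19}$$

*for a measurable $\ell\colon\Omega\times\mathbb R\to(-\infty,\infty]$ that is convex and nondecreasing in its second argument, and for which $\ell(X)$ has an integrable negative part whenever $X\in L^\infty$.*

*(ii) A coherent risk functional satisfies (1) at every sigma algebra if and only if*

$$\mathcal Z=\big\{W\colon\mathbb EW=1,\ \underline W\le W\le\overline W\big\} \tag{20}$$

*for some random variables $0\le\underline W\le\overline W\le\infty$.*

*Proof.* (i) If $\mathcal R$ is decomposable, (12) and (16) give (19) with $\ell(y)=\sup_n\{yW_n-a(W_n)\}$.

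Conversely, (19) implies that, for every density $W$,

$$\mathcal R^*(W)=\sup\big\{\mathbb E(XW-\ell(X))\colon X\in L^\infty,\ \ell(X)\in L^1\big\}.$$

The set of admissible $X$ is closed under pasting. Exchanging two such variables together with $W$ and $W'$ proves (6), and Theorem 7 applies.

(ii) The set (20) has the exchange property, so (1) holds by Theorem 7.

Conversely, for coherent $\mathcal R$ we may take $a=0$ in Lemma 12. Then $\ell(y)=\sup_nyW_n$. Put $\underline W:=\inf_nW_n$ and $\overline W:=\sup_nW_n$. By (15), every feasible variable lies between these bounds. Any density $W$ between them satisfies $\ell(y)\ge yW$. So $\mathcal R(Y)\ge\mathbb E(YW)$ for all $Y$, by (19), and $W$ is feasible. □

The assumption that $P$ is atomless cannot simply be dropped. On a space with three points, each sigma algebra has at most one atom that is not a point. So every risk functional is decomposable with the scalar statistic, although a small disc in the probability simplex is not of the form (20).

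## 6 Time Consistent Decision Making

### 6.1 Rankings from Conditional Information

Let $\mathcal R$ be $\psi$-decomposable at $\mathcal F_t$. Suppose that $W$ attains the supremum in (2) for $Y$, and let $S$ be its state. Then (4) gives $J(Y,S)=\mathcal R(Y)$, and consequently

$$\mathcal R_S(Y'|\mathcal F_t)\ge\mathcal R_S(Y|\mathcal F_t)\quad\Longrightarrow\quad\mathcal R(Y')\ge\mathcal R(Y).$$

This is the ranking principle of [18, Section 7.1]. It can fail without the exchange property. In Example 3, the constant $7/8$ has the optimal dual variable $1$, and its conditional risk is smaller than that of $(0,1,0,1)$ on both atoms. Its unconditional risk is nevertheless larger.

### 6.2 Version Independent Risk Functionals

In the setting of [18], a single nontrivial sigma algebra already decides whether (1) is valid.

**Corollary 15.** *Let $P$ be atomless, and let $\mathcal R$ be version independent and coherent. Suppose that $\mathcal F_t$ contains an event $A$ with $0<P(A)<1$, and that some uniform variable $U$ is independent of $\mathcal F_t$. Then (1) holds for all $Y$ if and only if*

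$$\mathcal R=\lambda\,\mathbb E+(1-\lambda)\,\mathsf{AV@R}_\alpha\qquad\text{for some }\lambda,\alpha\in[0,1].$$

*Proof.* These mixtures have feasible sets of the form (20), so they satisfy (1).

Conversely, assume (1). Let $A'$ be an event with $P(A')=P(A)$ that is balanced for $W_1,W_2\in\mathcal Z$. Let $q_i$ and $q_i'$ be the quantile functions of $W_i$ given $A'$ and given its complement. The variables $\tilde W_i:=[q_i(U),q_i'(U)]_A$ have the laws of the $W_i$, and they have the same conditional expectation given $\mathcal F_t$.

By Theorem 7, their two pastings along $A$ are feasible. These have the same laws as the pastings of $W_1$ and $W_2$ along $A'$. So the exchange property holds at $\sigma(A')$. Theorem 11 and Corollary 14 now give (20).

We may take $\underline W$ and $\overline W$ to be the essential infimum and supremum of the family $\mathcal Z$. If a feasible variable exceeds $u$ with positive probability, then finitely many of its rearrangements together exceed $u$ on all of $\Omega$. Hence $\overline W$ is a constant $b\in[1,\infty]$. Likewise, $\underline W$ is a constant $\lambda\in[0,1]$.

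If $\lambda=1$ or $b=1$, then $\mathcal R=\mathbb E$. Otherwise, the substitution $W=\lambda+(1-\lambda)W'$ gives the assertion with $\alpha=(b-1)/(b-\lambda)$, read as $1$ if $b=\infty$. □

The class obtained here is the one found in [8] and [4, Proposition 4] from other requirements. For the remaining functionals, a correct decomposition is available with a larger state.

**Corollary 16.** *Let $P$ be atomless, and let $\psi$ have the components $(w-q)_+$ for rational $q\ge0$. Every version independent risk functional is $\psi$-decomposable at every sigma algebra, and (10) holds. Here*

$$Z\cdot\mathcal R_S(Y|\mathcal F_t)=\operatorname*{ess\,sup}_{W\in\mathcal Z_t(S)}\mathbb E(YW|\mathcal F_t),$$

*and $\gamma(S)$ is the common penalty of the variables in $\mathcal Z_t(S)$.*

*Proof.* The level determines the law of a density, and hence its penalty. So (8) holds with constant $\phi_s$, and Proposition 8 applies. □

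The state in this corollary encodes the conditional law of the dual variable. It is a counterpart of the family of densities, one per risk level, in [18, Remark 23].

## 7 Summary and Outlook

A temporal decomposition exists at a given sigma algebra precisely when dual variables with the same state can be exchanged without changing their total penalty. On an atomless space and for a finite-dimensional statistic, this property holds at all sigma algebras if and only if the penalty is integral on levels. The result determines the range of validity of formula (1), and it extends the decomposition to functionals that are neither version independent nor positively homogeneous.

Our results concern the evaluation of a given loss. They do not justify interchanging the supremum over states with a minimization over decisions, which can fail even for the Average Value-at-Risk [11]. We have also treated the statistic as given. How to find a statistic of least dimension for a general risk functional is not addressed here.

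## Appendix

### The Size of the Error for Spectral Risk Functionals

Let $P$ be atomless, and let $\mathcal R_\sigma(Y)=\int_0^1\mathsf{V@R}_u(Y)\,\sigma(u)\,\mathrm du$ for a nonconstant, nondecreasing probability density $\sigma$ on $(0,1)$. Put $\lambda:=\sigma(0+)$, $b:=\sigma(1-)$ and $\alpha:=(b-1)/(b-\lambda)$, with $\alpha=1$ if $b=\infty$.

**Proposition 17.** *For $\mathcal R_\sigma$, the right side of (1) is at most $\lambda\,\mathbb EY+(1-\lambda)\,\mathsf{AV@R}_\alpha(Y)$. Equality holds if $P$ is atomless on $\mathcal F_t$ and $Y$ is independent of $\mathcal F_t$.*

*Proof.* A density $W$ is feasible if and only if it is dominated by $\sigma$ in convex order, that is, $\mathbb E(W-q)_+\le\int_0^1(\sigma-q)_+\,\mathrm du$ for all $q$. Such densities take values in $[\lambda,b]$. The right side of (1) increases with the feasible set, so Corollary 14 (ii) gives the bound.

For equality, let $X$ be a $\sigma(Y)$-measurable density with values in a compact interval $I\subset(\lambda,b)$. The function

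$$q\mapsto\int_0^1(\sigma-q)_+\,\mathrm du-(1-q)_+$$

is nonnegative, continuous, and positive on $(\lambda,b)$. So it is at least some $\eta>0$ on $I$.

For $B\in\mathcal F_t$ put $W:=[X,1]_B$. Then $\mathbb E(W|\mathcal F_t)=1$. The difference $\mathbb E(W-q)_+-(1-q)_+$ vanishes for $q\notin I$ and is at most $P(B)$ for $q\in I$. Hence $W$ is feasible if $P(B)\le\eta$. Finitely many such events cover $\Omega$, so $\mathcal R_1(Y|\mathcal F_t)\ge\mathbb E(YX)$.

Now take any density with values in $[\lambda,b]$. Condition it on finite sub-sigma-algebras of $\sigma(Y)$ that approximate $Y$, and mix the result with a small weight on the constant $1$. This produces admissible variables $X$ and approximates the integral of $Y$. The supremum of $\mathbb E(YX)$ therefore equals the stated bound. □

For example, let $\sigma(u)=-\log(1-u)$, so that $\lambda=0$ and $b=\infty$. If $\mathcal F_t$ is atomless and independent of $Y$, the right side of (1) is $\operatorname{ess\,sup}Y$.
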